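# The Exact Limit of Efficient Entropy-Guided Decoding on Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-guided decoding adds a multiple of the future entropy to the logits. Chen et al. [2026] make it efficient by bounding that entropy on a hidden Markov model (HMM). We ask how much better any algorithm could do when the HMM is exact. To first order, the rule maximizes $\lambda$ times the sum of the next-token entropies, minus the KL divergence from the model. For every fixed vocabulary size $V$ and weight $\lambda\neq0$, we find the exact approximation threshold $\Gamma$ of this objective. Regret $\Gamma+\varepsilon$ per token is achievable on all HMMs in polynomial time, and regret $\Gamma-\varepsilon$ is not unless NP = RP. The optimal long-run value can be enclosed in an interval of width $\Gamma+\varepsilon$ in polynomial time, while width $\Gamma-\varepsilon$ is uncomputable. As $\lambda\to0$, the threshold has order $|\lambda|^{3/2}$, and tempered guidance by Rényi future entropy attains it with the right leading constant. The original rule can have regret arbitrarily close to $|\lambda|\log V$, even with exact entropies and tuned hyperparameters.

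## 1 INTRODUCTION

Several recent decoders score a token by the uncertainty of the text that will follow it [Braverman et al., 2020, Cao et al., 2025, Ahmed and Singh, 2026]. Chen et al. [2026] obtain this score cheaply: they distill the language model into an HMM and bound its future entropy using probabilistic circuits. Their method could be improved with a better surrogate, tighter bounds, a longer lookahead, or a different way of planning on the HMM.

However, the existing theory does not say where these improvements end. The first three works analyze entropy calibration. Hardness is known for related problems, including the most likely string of an HMM [Lyngsø and Pedersen, 2002] and approximate planning under partial observation [Lusena et al., 2001, Madani et al., 2003]. Those results do not identify the accuracy achievable in entropy-guided decoding, where the reward and the cost of steering come from the same model. We know of no earlier matching upper and lower bounds for this problem.

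Our starting point is that likelihood and entropy behave differently on an HMM. Revealing the hidden state at a few positions barely changes the log-likelihood per token, so likelihood can be planned for. Next-token entropy depends on which hidden explanation the posterior favors, and two explanations can fit the text equally well while having different entropies. We show that this ambiguity accounts exactly for what an efficient decoder must lose.

We make two contributions, both for a fixed vocabulary size. First, we identify the objective behind the decoding rule and prove an **upper bound** and a matching **lower bound** on its efficiently achievable regret, for every fixed $\lambda\neq0$. The lower bound assumes NP ≠ RP, and its counterpart for long-run values is unconditional. Second, we evaluate the threshold for small $\lambda$. We show that Shannon guidance misses it and that tempered Rényi guidance attains it asymptotically.

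## 2 PRELIMINARY

Logarithms are natural, and $D$ is the KL divergence. Let $\Delta$ be the set of distributions on the vocabulary $[V]$, where $V\ge2$, and let $\Delta^\circ$ contain those with full support. For a distribution $q$ on $[V]^T$, write $q_t=q(\cdot\mid X_{<t})\in\Delta$.

### 2.1 HIDDEN MARKOV MODELS

**Definition 2.1** (HMM). An HMM has $C\ge2$ states, a start state $y_0$, and nonnegative rational $C\times C$ matrices $(M_x)_{x\in[V]}$ whose sum is row-stochastic. From state $y$, it emits $x$ and moves to $y'$ with probability $M_x(y,y')$. For a string $x$, put $M_x=M_{x_1}\cdots M_{x_T}$, so that $p(x)=\sum_yM_x(y_0,y)$. The state after $t$ tokens is $Y_t$.

The form with separate transition and emission matrices is a special case after adding a start state. Conversely, taking (state, token) pairs as states puts our HMMs in that form. Our complexity results therefore hold for both.

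### 2.2 DECODERS

A *decoder* is a distribution $q$ on $[V]^T$. An *efficient decoder* is the output distribution of a randomized algorithm that receives the HMM and $T$, and runs in expected time polynomial in $T$ and the bit size of the HMM.

Let $F_k(x_{\le t})$ be the entropy under $p$ of the next $\min(k,T-t)$ tokens, given $x_{\le t}$. The entropy-guided rule with lookahead $k\ge1$ and mix ratio $\mu$ is

$$q(x\mid x_{<t})\propto p(x\mid x_{<t})\exp\big(\mu F_k(x_{<t}x)\big).\tag{1}$$

Chen et al. replace $F_k$ by an upper bound, a lower bound, or their average.

We use the Gibbs identity, which also underlies KL control [Todorov, 2006]. For a function $\varphi$, let $p^\varphi\propto pe^\varphi$. If $D(q\|p)<\infty$, then

$$\mathbb E_q\varphi-D(q\|p)=\log\mathbb E_pe^\varphi-D(q\|p^\varphi).\tag{2}$$

## 3 FROM THE DECODING RULE TO AN EXPLICIT OBJECTIVE

Chen et al. do not state an objective, but their rule singles one out.

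**Proposition 3.1** (Implicit reward). *Fix $p$ and $T$, and let $q^{(\lambda)}$ be rule (1) with $k=T$ and $\mu=\lambda$. The maximizer of $\lambda\mathbb E_q\varphi-D(q\|p)$ agrees with $q^{(\lambda)}$ to first order at $\lambda=0$ if and only if $\varphi-\sum_tH(p_t)$ is constant on the support of $p$.*

This token-level entropy reward is also used in reinforcement learning for reasoning [Agarwal et al., 2025]. We shift it to be nonnegative.

**Definition 3.1** (Value and regret). Fix $\lambda\ne0$. For $u\in\Delta$, let $h(u)=H(u)$ if $\lambda>0$, and $h(u)=\log V-H(u)$ if $\lambda<0$. Put

$$r(u)=|\lambda|h(u),\qquad \beta=|\lambda|\log V,\qquad R(X)=\sum_{t=1}^Tr(p_t).$$

The *value* of a decoder is

$$J_T(q)=\frac{\mathbb E_qR-D(q\|p)}T=\frac1T\,\mathbb E_q\sum_{t=1}^T\big[r(p_t)-D(q_t\|p_t)\big],$$

with $J_T(q)=-\infty$ if $D(q\|p)=\infty$. Let $J_T^*=\max_qJ_T(q)$ and $J_\infty^*=\limsup_TJ_T^*$. The *regret* of $q$ is $J_T^*-J_T(q)$.

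Since $0\le J_T(p)\le J_T^*\le\beta$, unguided sampling has regret at most $\beta$.

## 4 APPROXIMATE THE OPTIMAL DECODER OF HIDDEN MARKOV MODELS

The threshold is defined using only distributions of a single token. Proofs for Sections 3 and 4 are in Appendices A–C.

**Definition 4.1** (Threshold). Let

$$\Gamma=\sup_{(Q,U,W)}\Big[\mathbb E\,r(U)-\max\big\{\mathbb E\,D(Q\|U),\ \mathbb E\,D(Q\|W),\ \mathbb E\,r(W)\big\}\Big],\tag{3}$$

where $(Q,U,W)$ ranges over finitely supported random triples in $(\Delta^\circ)^3$. We call the bracket the *gap* of the triple.

Here $Q$ describes the generated tokens, and $U$ and $W$ are two competing explanations of them. The number $\Gamma$ depends only on $V$ and $\lambda$, and satisfies $0<\Gamma<\beta$.

### 4.1 THE UPPER BOUND OF REGRET

**Theorem 4.1** (Upper bound). *Fix $V$, $\lambda\ne0$ and $\varepsilon>0$. Given an HMM and $T$ in unary, a deterministic polynomial-time algorithm outputs a number $L_T$ and a description of an efficient decoder $\hat q$ such that*

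$$L_T\le J_T(\hat q)\le J_T^*\le L_T+\Gamma+\varepsilon.$$

*Given only the HMM, one can compute in polynomial time a number $L_\infty$ with $L_\infty\le J_\infty^*\le L_\infty+\Gamma+\varepsilon$.*

The algorithm optimizes a proxy that depends on the HMM only through its likelihood.

### 4.2 A TRACTABLE PROXY

**Lemma 4.1** (Removing the posterior). *For every $\eta>0$ there are rationals $\theta,c\in(0,1)$ and a polynomial $f$ with rational coefficients such that, for all $q,u\in\Delta$ with $D(q\|u)<\infty$,*

$$r(u)-D(q\|u)-\Gamma-\eta\ \le\ f(q)+\theta\sum_xq(x)\log u(x)\ \le\ c\big[r(u)-D(q\|u)\big].$$

For a nonnegative function $G$ on $[V]^j$ and a distribution $q$ on $[V]^j$, define

$$\Phi_G(q)=\mathbb E_q\Big[\sum_{t=1}^jf(q_t)+\theta\log G(X)\Big],\qquad\Psi(G)=\sup_q\Phi_G(q).$$

Applying the lemma to each pair $(q_t,p_t)$ gives, whenever $D(q\|p)<\infty$,

$$J_T(q)-\Gamma-\eta\le\Phi_p(q)/T\le c\,J_T(q).\tag{4}$$

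**Lemma 4.2** (Revealing a few states). *Fix $f$, $\theta$ and $\eta$. There is a block length $m=O(\log C)$, independent of $T$, such that the latent variable $Z=(Y_m,Y_{2m},\dots,Y_{\lfloor T/m\rfloor m})$ satisfies*

$$\max_z\Psi\big(p(\cdot,z)\big)\ge\Psi(p)-\eta T.$$

**Remark.** The joint probability $p(x,z)$ factors over blocks, so the left side is a longest-path problem on the $C$ states. The exponent of the running time depends on $V$, $\lambda$ and $\varepsilon$. We do not claim that the algorithm is practical for large vocabularies.

### 4.3 THE LOWER BOUND OF REGRET

**Theorem 4.2** (Lower bound). *Fix $V\ge2$, $\lambda\ne0$ and $0<\varepsilon<\Gamma$.*

1. *If an efficient decoder has regret at most $\Gamma-\varepsilon$ for all HMMs and all $T$, then NP = RP.*
2. *Given an HMM and $T$ in unary, it is NP-hard to compute an interval of width at most $\Gamma-\varepsilon$ containing $J_T^*$.*
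3. *No algorithm computes, for every HMM, an interval of width at most $\Gamma-\varepsilon$ containing $J_\infty^*$.*

For the long-run value, the problem thus passes directly from polynomial time to uncomputability at $\Gamma$.

**Remark.** The proofs of Theorems 4.1 and 4.2 use only that $r:\Delta\to[0,\beta]$ is continuous and vanishes at some rational distribution. Formula (3) therefore also gives the threshold for other confidence rewards, such as the margin between the two most likely tokens.

## 5 SHANNON-GUIDED AND RÉNYI-GUIDED DECODING

We now compare concrete decoders with the threshold. Proofs are in Appendix D. In the worst case, rule (1) does no better than unguided sampling, however accurate its entropy estimates are.

**Proposition 5.1** (Shannon guidance). *For every $V$, $\lambda\ne0$ and $\varepsilon>0$ there is a six-state HMM on which, for all large $T$, rule (1) has regret at least $\beta-\varepsilon$ for every $k$ and every real $\mu$. Both entropy bounds of Chen et al. are exact on the (state, token) form of this HMM.*

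The threshold is of smaller order. Let $\sigma^2(u)=\operatorname{Var}_{x\sim u}[\log u(x)]$, and let

$$K=\sup_U\ \mathbb E\,h(U)\cdot\mathbb E\,\sigma^2(U),$$

where $U$ ranges over finitely supported random elements of $\Delta$. This positive number depends only on $V$ and the sign of $\lambda$.

**Theorem 5.1** (Size of the threshold). *For fixed $V$, as $\lambda\to0$ with a fixed sign,*

$$\Gamma=\big(\sqrt{8K}+o(1)\big)|\lambda|^{3/2}.$$

*For either sign, $K/\log^3V\to4/27$ as $V\to\infty$. Hence $\lim_{V\to\infty}\lim_{\lambda\to0^\pm}\Gamma/\beta^{3/2}=\sqrt{32/27}$.*

A modification of rule (1) attains this constant. For $|\lambda|<1$, let $q^\circ(x)\propto p(x)^{1-\lambda}$. Summing over continuations gives

$$q^\circ(x\mid x_{<t})\propto p(x\mid x_{<t})^{1-\lambda}\exp\big(\lambda H_{1-\lambda}(X_{>t}\mid x_{<t}x)\big),$$

where $H_{1-\lambda}$ is the Rényi entropy of order $1-\lambda$. This is the known global temperature scaling [Braverman et al., 2020]. Cao et al. [2025] relate it to Shannon future entropy, and Tomihari and Sato [2026] relate it to Rényi future entropy. Our contribution is its optimality for the token-level objective.

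**Theorem 5.2** (Rényi guidance). *Fix $V$, and let $\lambda\to0$ with a fixed sign. For every $T$ and every distribution $p$ on $[V]^T$, each decoder $q$ with $D(q\|q^\circ)\le\lambda^2T$ has regret at most $(1+o(1))\Gamma$, uniformly in $p$, $q$ and $T$. For HMMs and fixed $V$ and $\lambda$, there is an efficient decoder satisfying this condition.*

Table 1: Worst-case regret per token on HMMs, for fixed $V$ and $\lambda$.

| Decoder | Regret |
|---|---|
| No guidance | $\beta$ |
| Rule (1), with exact entropies and tuned $k,\mu$ | $\beta$ |
| Rényi guidance, as $\lambda\to0$ | at most $(1+o(1))\Gamma=\Theta(\beta^{3/2})$ |
| Theorem 4.1 | at most $\Gamma+\varepsilon$ |
| Any efficient decoder, if NP ≠ RP | at least $\Gamma$ |

## 6 CONCLUSION

For the objective implicit in entropy-guided decoding, efficient planning on an HMM reduces the worst-case regret from $\beta$ to arbitrarily near $\Gamma$, and no further unless NP = RP. Tighter entropy bounds and longer lookahead alone achieve none of this worst-case gain. These results concern a fixed vocabulary and this objective, and make no prediction about benchmark accuracy. Our hard instances have zero transition probabilities, so mixing assumptions may permit smaller regret.

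## References

S. Agarwal, Z. Zhang, L. Yuan, J. Han, and H. Peng. The unreasonable effectiveness of entropy minimization in LLM reasoning. arXiv:2505.15134, 2025.

K. Ahmed and S. Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

S. Cao, G. Valiant, and P. Liang. On the entropy calibration of language models. arXiv:2511.11966, 2025.

Z. Chen, D. Israel, G. Van den Broeck, and Z. Zeng. Entropy-guided LLM decoding via probabilistic circuits. 2026.

A. Condon and R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

R. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23, 1978.

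C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14, 2001.

R. Lyngsø and C. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *JCSS*, 65, 2002.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

A. Tomihari and I. Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.

# Supplementary Material

## A AUXILIARY RESULTS FOR THE OBJECTIVE

### A.1 PROOF OF PROPOSITION 3.1 (IMPLICIT REWARD)

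*Proof.* Write $F=F_T$. The chain rule gives $\mathbb E_{x\sim p_t}F(x_{<t}x)=F(x_{<t})-H(p_t)$. Hence the derivative of $\log q^{(\lambda)}(x)$ at zero is

$$\sum_t\big[F(x_{\le t})-F(x_{<t})+H(p_t)\big]=\sum_tH(p_t)-H(p).$$

By (2), the corresponding derivative for the maximizer is $\varphi(x)-\mathbb E_p\varphi$. Both expressions have mean zero under $p$, so they agree exactly when $\varphi-\sum_tH(p_t)$ is constant. □

### A.2 THE THRESHOLD IS NONTRIVIAL

Take a nonuniform $q\in\Delta^\circ$. Then $r(q)>0$, and some nearby $u$ satisfies $r(u)>r(q)>D(q\|u)$. The triple $(q,u,q)$ has positive gap, so $\Gamma>0$.

If a sequence of gaps tended to $\beta$, then $\mathbb E\,r(U)\to\beta$, $\mathbb E\,r(W)\to0$, and both divergences would vanish. Pinsker's inequality would give $\mathbb E\|U-W\|_1\to0$, contradicting the uniform continuity of $r$. Thus $\Gamma<\beta$.

## B PROOFS FOR THE UPPER BOUND

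We obtain the proxy by dualizing (3), split it into blocks, and optimize it by dynamic programming.

### B.1 PROOF OF LEMMA 4.1 (REMOVING THE POSTERIOR)

*Proof.* Put $\eta'=\eta/4$. The vectors

$$\mathbb E\big(r(U)-D(Q\|U),\ r(U)-D(Q\|W),\ r(U)-r(W)\big)$$

form a convex set disjoint from $(\Gamma,\infty)^3$. A separating hyperplane gives $a,b,c\ge0$ with $a+b+c=1$ such that, for all $q,u,w\in\Delta^\circ$,

$$r(u)-aD(q\|u)-bD(q\|w)-c\,r(w)\le\Gamma.\tag{5}$$

Increasing $a,b,c$ preserves (5). Increase them to positive rationals with sum at most $1+\eta'/\beta$, and divide by that sum. The new coefficients sum to one and satisfy (5) with right side $\Gamma+\eta'$.

This inequality extends to all $q,u\in\Delta$ with $D(q\|u)<\infty$. Indeed, mix both with the same vanishing amount of the uniform distribution. Their divergence does not increase, by convexity, and the other terms converge.

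For $w\in\Delta^\circ$, consider the relatively open set

$$\{u\in\Delta:\ u(x)<e^{\eta'}w(x)\text{ for all }x,\quad r(w)<r(u)+\eta'\}.$$

These sets cover $\Delta$, so finitely many do, indexed by some $\mathcal W$. The function

$$g(q)=\min_{w\in\mathcal W}\big[c\,r(w)+bD(q\|w)\big]$$

is continuous on $\Delta$. The extended inequality and the covering property give, respectively, the two sides of

$$r(u)-aD(q\|u)-\Gamma-\eta'\le g(q)\le c\,r(u)+bD(q\|u)+\eta'.\tag{6}$$

Set $\theta=b+c$. By the Weierstrass theorem, some rational polynomial $f$ lies between $g+\theta H-3\eta'$ and $g+\theta H-\eta'$ on $\Delta$. Then

$$g(q)-\theta D(q\|u)-3\eta'\le f(q)+\theta\sum_xq(x)\log u(x)\le g(q)-\theta D(q\|u)-\eta'.$$

Substitute (6), using $a+\theta=1$ and $\theta-b=c$. □

### B.2 PROOF OF LEMMA 4.2 (REVEALING A FEW STATES)

Each revealed state carries at most $\log C$ nats, a fact exploited for prediction by Sharan et al. [2018]. Here we apply it to the decoder's own conditionals.

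*Proof.* Let $\Lambda$ be an $\ell_1$-Lipschitz constant of $f$ on $\Delta$. Choose $\delta>0$ with $\delta+\Lambda\sqrt{2\delta}\le\eta$, and set $m=\lceil1/\delta\rceil\lceil\log_2C\rceil$.

Given $q$ with $D(q\|p)<\infty$, draw $(X,Z)$ from $q(x)p(z\mid x)$. Let $q^z$ be the law of $X$ given $Z=z$. Since $H(Z)\le\delta T$,

$$\mathbb E\log p(X)-\mathbb E\log p(X,Z)=H(Z\mid X)\le\delta T,$$

$$\sum_t\mathbb E\,D(q_t^Z\|q_t)=I(X;Z)\le\delta T.$$

The Pinsker and Cauchy–Schwarz inequalities give $\sum_t\mathbb E\|q_t^Z-q_t\|_1\le T\sqrt{2\delta}$. Therefore

$$\Phi_p(q)\le\mathbb E_Z\Phi_{p(\cdot,Z)}(q^Z)+T(\delta+\Lambda\sqrt{2\delta})\le\max_z\Psi\big(p(\cdot,z)\big)+\eta T.$$

Take the supremum over $q$. □

### B.3 PROOF OF THEOREM 4.1 (UPPER BOUND)

*Proof.* Apply both lemmas with a positive rational $\eta\le\varepsilon/4$. The polynomial $f$ and the number $\theta$ are constants of the algorithm.

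*One block.* For $G$ on $[V]^j$, backward induction computes $\Psi(G)$ as the value at the empty prefix of

$$\psi(x_{1:j})=\theta\log G(x_{1:j}),\qquad\psi(x_{<t})=\max_{v\in\Delta}\Big[f(v)+\sum_xv(x)\psi(x_{<t}x)\Big],$$

where $0\cdot(-\infty)=0$. The recursion commutes with adding constants. Consequently, if $G$ is a product of functions of consecutive blocks, then $\Psi(G)$ is the sum of their $\Psi$-values.

The factors of $p(\cdot,z)$ have the form $x\mapsto M_x(y,y')$ on $[V]^m$, with possibly one shorter final factor $x\mapsto\sum_{y'}M_x(y,y')$. There are at most $C^2+C$ such functions. Each recursion tree has $O(V^m)=C^{O(1)}$ nodes. Its finite values are bounded in magnitude by some $B$ polynomial in the input size.

Round the finite leaf values down to rationals, with error at most $\eta$. Restrict $v$ to have coordinates that are multiples of $1/N$, where $N=\lceil V(\Lambda+B)/\eta\rceil$. Every $v$ is within $\ell_1$ distance $V/N$ of such a vector supported inside the support of $v$. The restriction thus loses at most $\eta$ per level, and leaves at most $(N+1)^V$ choices per node. In polynomial time we obtain a rational $\hat\Psi(G)$ and a block decoder $q_G$ with

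$$\Psi(G)-2\eta j\le\hat\Psi(G)\le\Phi_G(q_G).$$

If $G$ is identically zero, set $\hat\Psi(G)=-\infty$.

*Joining the blocks.* The Viterbi algorithm finds $z$ maximizing the sum of the block values $\hat\Psi$. Call this sum $S_T$. Let $\tilde q$ draw the blocks independently from the corresponding decoders $q_G$. Since $p(x)\ge p(x,z)$, Lemma 4.2 gives

$$\Phi_p(\tilde q)\ge S_T\ge\Psi(p)-3\eta T.$$

The left inequality of (4) now yields $J_T^*\le S_T/T+\Gamma+4\eta$.

Set $L_T=\max(0,S_T/T)$. If $S_T>0$, output $\tilde q$; the right inequality of (4) gives $J_T(\tilde q)\ge S_T/(cT)\ge L_T$. Otherwise output $p$, whose value is nonnegative. Both can be sampled in expected polynomial time.

*The long run.* The values of the full blocks do not depend on $T$. The finite ones define a weighted graph on the states in which every vertex has an outgoing edge. Hence $S_T/T\to\omega/m$, where $\omega$ is the largest mean weight of a cycle reachable from $y_0$. This is computable in polynomial time [Karp, 1978]. Take $L_\infty=\max(0,\omega/m)$. □

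## C PROOFS FOR THE LOWER BOUND

We build two hidden modes from a nearly optimal triple in (3). They have exactly equal likelihood on the text that keeps earning reward, so the decoder cannot move the posterior from one to the other. The posterior is set beforehand by a probabilistic automaton, as in reductions to planning [Madani et al., 2003].

A *probabilistic automaton* $\mathcal A$ has a start state, a set of accepting states, and a rational stochastic transition matrix for each letter in $\{1,2\}$. Write $\operatorname{acc}(v)$ for its probability of accepting the word $v$. We use the following published result.

**Theorem C.1** (Condon and Lipton [1989]; see Rote [2024], Theorem 1 and Section 4.3). *Fix $0<\delta<1/2$. Suppose $\mathcal A$ is promised to satisfy either $\operatorname{acc}(v)\ge1-\delta$ for some $v$, or $\operatorname{acc}(v)\le\delta$ for all $v$. It is undecidable which case holds.*

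### C.1 THE HARD HMM

**Lemma C.1** (Reduction). *For every $\eta>0$ there are constants $\delta\in(0,1/2)$ and $J_0,B\ge0$, and a polynomial-time map from automata $\mathcal A$ to HMMs, with the following properties. An output of the HMM may begin with an encoded word, called the selected word. Let $E$ be the event that it does and that this word has acceptance probability greater than $\delta$.*

1. *If some word of length $j$ has acceptance probability at least $1-\delta$, then for all $T\ge2j+1$,*
$$J_T^*\ge J_0+\Gamma-7\eta-B(j+1)/T.$$
2. *For every $T$ and every decoder $q$,*
$$J_T(q)\le J_0+\beta\,q(E)+(B+\log T)/T.$$

*Proof.* By continuity, and by repeating atoms, there are rational triples $(q^i,u^i,w^i)\in(\Delta^\circ)^3$, for $i\le s$, whose uniform distribution has gap at least $\Gamma-\eta$. Let $r_u$ and $r_w$ be the averages of $r(u^i)$ and $r(w^i)$. Let $\kappa$ be the larger of the averages of $D(q^i\|u^i)$ and $D(q^i\|w^i)$. Define $J_0=\max(0,r_w-\kappa)+3\eta$. Since $r_u-\max(\kappa,r_w)\ge\Gamma-\eta$,

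$$r_u-\kappa-3\eta\ge J_0+\Gamma-7\eta.\tag{7}$$

*Selection.* Fix a positive rational $\tau\le e^{-2\beta}/2$. The HMM holds a hidden state of $\mathcal A$ and repeats the following step. With probability $\tau$, it emits token 1, then emits a uniform letter from $\{1,2\}$ and feeds that letter to $\mathcal A$. With probability $1-\tau$, it emits token 2 and ends the selection. It then enters mode $u$ if $\mathcal A$ is in an accepting state, and mode $w$ otherwise.

A selected word $v$ of length $j$ occupies $2j+1$ tokens and has probability $(\tau/2)^j(1-\tau)$. Given these tokens, the posterior probability of mode $u$ is $\operatorname{acc}(v)$.

*Rounds.* Let $n$ be a large multiple of the denominators of all the $q^i$. The HMM next emits rounds of length $\ell=sn+1$, each consisting of $s$ segments of length $n$ and one closing token. In segment $i$ the tokens are independent, with law $u^i$ in mode $u$ and law $w^i$ in mode $w$.

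A round is *valid* if segment $i$ has empirical distribution $q^i$ for every $i$, and the closing token is 1. The first $sn$ tokens of any particular valid round have probability

$$\rho_u=\prod_{i,x}u^i(x)^{nq^i(x)}$$

in mode $u$, and the analogous probability $\rho_w$ in mode $w$. Put $\rho=\min(\rho_u,\rho_w)$. The closing token is 1 with probability $\rho/\rho_u$ in mode $u$ and $\rho/\rho_w$ in mode $w$, and is 2 otherwise. Every valid round therefore has probability exactly $\rho$ in both modes.

After a valid round, the HMM starts another in the same mode. After an invalid round, it enters an absorbing state that emits from a rational distribution with $r=0$. Validity is determined by the tokens, so all later rewards are zero. The rounds need only constantly many states, which store the mode, position and token counts.

*Probability of a valid round.* Let $N$ be the number of valid rounds. For an attainable empirical distribution $q$, the probability that $n$ independent draws from $u$ realize it lies between $(n+1)^{-V}e^{-nD(q\|u)}$ and $e^{-nD(q\|u)}$ [Cover and Thomas, 2006, Theorem 11.1.4]. We can thus fix $n$ so large that $\beta\le\eta\ell$ and

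$$e^{-\ell(\kappa+\eta)}\le N\rho\le e^{-\ell(\kappa-\eta)}.\tag{8}$$

*Reward of a valid round.* Valid rounds leave the posterior odds of the modes unchanged. The at most $sn$ tokens of an unfinished round change them by at most a constant factor, because all $u^i$ and $w^i$ have full support.

By continuity of $r$, there is consequently a constant $\delta\in(0,1/2)$ with the following property. If $\operatorname{acc}(v)\le\delta$, then each position of segment $i$ before absorption has reward within $\eta$ of $r(w^i)$. A valid round then earns at most $\ell(r_w+2\eta)$, where we use $\beta\le\eta\ell$ for the closing token. Symmetrically, if $\operatorname{acc}(v)\ge1-\delta$, a valid round earns at least $\ell(r_u-2\eta)$.

*Part 1.* Consider the outputs that select the given word and continue with $\nu=\lfloor(T-2j-1)/\ell\rfloor$ valid rounds. By (2), (8) and $r\ge0$,

$$e^{TJ_T^*}=\mathbb E_pe^R\ge(\tau/2)^j(1-\tau)\,e^{\nu\ell(r_u-\kappa-3\eta)}.$$

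Since $0\le T-\nu\ell\le2j+\ell$, part 1 follows from (7) for a large constant $B$.

*Part 2.* We bound $\mathbb E_p[e^R\mathbb 1_{E^c}]$. Outputs whose selection has not ended have probability $\tau^{\lceil T/2\rceil}\le e^{-\beta T}$, so they contribute at most 1.

Group the remaining outputs in $E^c$ by the length $j$ of the selected word and the number $\nu$ of consecutive complete valid rounds after it. A group has probability at most $\tau^j(N\rho)^\nu$. At most one further round earns reward, so within the group

$$R\le\beta(2j+1)+\nu\ell(r_w+2\eta)+\beta\ell.$$

By (8) and $\nu\ell\le T$, the group contributes at most $2^{-j}e^{\beta(\ell+1)}e^{TJ_0}$. Summing over $j\ge0$ and $0\le\nu\le T$ gives $1+\mathbb E_p[e^R\mathbb 1_{E^c}]\le Te^{B+TJ_0}$ for a large constant $B$.

Finally, apply (2) to $\varphi=R-\beta T\mathbb 1_E$, which is nonpositive on $E$:

$$TJ_T(q)-\beta Tq(E)\le\log\big(1+\mathbb E_p[e^R\mathbb 1_{E^c}]\big)\le TJ_0+B+\log T.\qquad\square$$

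### C.2 PROOF OF THEOREM 4.2 (LOWER BOUND)

*Proof.* Apply Lemma C.1 with $\eta=\varepsilon/8$.

For part 3, take an automaton satisfying the promise of Theorem C.1. In the first case, $J_\infty^*\ge J_0+\Gamma-\varepsilon+\eta$. In the second, $E$ is empty and $J_\infty^*\le J_0$. The left endpoint of a valid interval is at least $J_0+\eta$ in the first case and at most $J_0$ in the second. Comparing it with a fixed rational between these numbers would decide the promise problem.

For parts 1 and 2, we use the standard repeated random-clause test [cf. Lusena et al., 2001]. Given a CNF formula with $a$ variables and $b$ clauses, let $\mathcal A$ read $b\lceil\log(1/\delta)\rceil$ assignments in succession. For each, it privately picks a uniform clause and checks it. It accepts if every check passes and the word has exactly the required length $j=ab\lceil\log(1/\delta)\rceil$.

This automaton has polynomial size. A repeated satisfying assignment is accepted with probability 1. A word containing no satisfying assignment is accepted with probability at most $(1-1/b)^{b\log(1/\delta)}\le\delta$.

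Choose $T=O(j+1)$ large enough that $T\ge2j+1$ and both error terms in Lemma C.1 are at most $\eta/4$. If the formula is unsatisfiable, then $J_T^*\le J_0+\eta/4$. If it is satisfiable, then

$$J_T^*\ge J_0+\Gamma-\varepsilon+3\eta/4.$$

This proves part 2.

In the satisfiable case, a decoder with regret at most $\Gamma-\varepsilon$ has value at least $J_0+3\eta/4$. Lemma C.1 then gives $q(E)\ge\eta/(2\beta)$, and every output in $E$ contains a satisfying assignment. Stop the decoder after $4\beta/\eta$ times its expected-time bound. By Markov's inequality, it still finds an assignment with probability at least $\eta/(4\beta)$. Repeating it constantly many times and checking the assignments puts SAT in RP. □

## D PROOFS FOR SHANNON AND RÉNYI GUIDANCE

### D.1 PROOF OF PROPOSITION 5.1 (SHANNON GUIDANCE)

*Proof.* Take three absorbing states, *good*, *fair* and *bad*, with rational emission distributions of rewards $\beta$, $r_0$ and $0$, where $0<r_0<\min(\beta,\varepsilon/3)$. Fix a rational $0<\delta\le r_0/\beta$.

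Three further states, *start*, *left* and *right*, each emit token 1 with probability $\delta$ and token 2 otherwise. From start, token 1 leads to left and token 2 to right. From left, token 1 leads to good and token 2 to bad. From right, both lead to fair.

Forcing the first two tokens to be 1 shows that $J_T^*\ge\beta-(2\beta+2\log(1/\delta))/T$. On the other hand, with $k'=\min(k,T-1)$,

$$\lambda\big(F_k(1)-F_k(2)\big)=(k'-1)(\delta\beta-r_0)\le0.$$

If $\mu\lambda\ge0$, rule (1) therefore goes left with probability at most $\delta$. If $\mu\lambda<0$, it moves from left to good with probability at most $\delta$. In both cases its value is at most $2\beta/T+\delta\beta+r_0\le2\beta/T+2\varepsilon/3$. This proves the regret bound.

In the (state, token) form, the emitted token determines every transition. All local selection entropies of Chen et al. are thus zero, so their two bounds coincide. □

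### D.2 SURPRISAL VERSUS ENTROPY

Both theorems rest on one estimate. It refines the familiar square-root bound on entropy miscalibration [Braverman et al., 2020] by keeping the variance. Below, $V$ and the sign of $\lambda$ are fixed. For a finitely supported random pair $(Q,U)$ in $\Delta^2$ with $d=\mathbb E\,D(Q\|U)<\infty$, put

$$\xi=\mathbb E\Big[-\sum_xQ(x)\log U(x)-H(U)\Big]=\mathbb E\,H(Q)+d-\mathbb E\,H(U).\tag{9}$$

**Lemma D.1.** *There is a constant $B_V$ such that, for $0<\gamma\le1/2$,*

$$|\xi|\le d/\gamma+\gamma\,\mathbb E\,\sigma^2(U)/2+B_V\gamma^2.\tag{10}$$

*Consequently, if $d\le|\lambda|(\mathbb E\,h(U)+o(1))$ uniformly over a family of pairs, then uniformly $|\xi|\le(\sqrt{2K}+o(1))|\lambda|^{1/2}$.*

*Proof.* Under $u$, the function $\zeta(x)=-\log u(x)-H(u)$ has mean zero and variance $\sigma^2(u)$. Since $|\zeta(x)|\le\log(V/u(x))$,

$$\mathbb E_u|\zeta|^3e^{|\zeta|/2}\le\sum_{x:u(x)>0}\sqrt{Vu(x)}\,\log^3\frac V{u(x)}\le B_V$$

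for a constant independent of $u$. Use (2) and $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ to get

$$\pm\gamma\,\mathbb E_q\zeta\le D(q\|u)+\log\mathbb E_ue^{\pm\gamma\zeta}\le D(q\|u)+\gamma^2\sigma^2(u)/2+B_V\gamma^3.$$

Averaging proves (10).

For the consequence, fix $\eta>0$ and take $\gamma^2=2|\lambda|(\mathbb E\,h(U)+\eta)/(\mathbb E\,\sigma^2(U)+\eta)$. For small $\lambda$, (10) gives

$$|\xi|\le\sqrt{2|\lambda|\,(\mathbb E\,h(U)+\eta)(\mathbb E\,\sigma^2(U)+\eta)}+O_\eta(|\lambda|).$$

The functions $h$ and $\sigma^2$ are bounded. Divide by $|\lambda|^{1/2}$, let $\lambda\to0$, and then let $\eta\to0$. □

### D.3 PROOF OF THEOREM 5.1 (SIZE OF THE THRESHOLD)

*Proof. Upper estimate.* Take a triple with positive gap. Let $(d_U,\xi_U)$ and $(d_W,\xi_W)$ belong to the pairs $(Q,U)$ and $(Q,W)$. Positivity gives $d_U,d_W\le|\lambda|\,\mathbb E\,h(U)$. By (9),

$$|\mathbb E\,h(U)-\mathbb E\,h(W)|\le|\xi_U|+|\xi_W|+O(|\lambda|).\tag{11}$$

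By (10) with $\gamma=|\lambda|^{1/2}$, the right side is $O(|\lambda|^{1/2})$. Hence both pairs satisfy the hypothesis in the second part of Lemma D.1. The gap is at most $|\lambda|(\mathbb E\,h(U)-\mathbb E\,h(W))$, which (11) now bounds by $(2\sqrt{2K}+o(1))|\lambda|^{3/2}$.

*Lower estimate.* Fix $0<\eta<1$. By continuity, choose a finitely supported $Q$ in $\Delta^\circ$ such that $\bar h=\mathbb E\,h(Q)$ and $\bar v=\mathbb E\,\sigma^2(Q)$ satisfy $\bar h\bar v\ge(1-\eta)K$. For $Q_\gamma(x)\propto Q(x)^{1-\gamma}$, Taylor expansion gives

$$D(Q\|Q_\gamma)=\gamma^2\sigma^2(Q)/2+O(|\gamma|^3),\qquad H(Q_\gamma)=H(Q)+\gamma\sigma^2(Q)+O(\gamma^2).$$

Give $\gamma$ the sign of $\lambda$, with $\gamma^2=2(1-\eta)|\lambda|\bar h/\bar v$. Take $U=Q_\gamma$ and $W=Q_{-\gamma}$.

Both expected divergences equal $(1-\eta+o(1))|\lambda|\bar h$. For small $\lambda$, this is less than $\mathbb E\,r(W)=(1+o(1))|\lambda|\bar h$. The gap is therefore

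$$\mathbb E\,r(U)-\mathbb E\,r(W)=2|\lambda\gamma|\bar v+O(\lambda^2)\ge\big((1-\eta)\sqrt{8K}-o(1)\big)|\lambda|^{3/2}.$$

Let $\eta\to0$.

*Large vocabularies.* For $x\sim u$, let $S=-\log u(x)$ and $G=\max(0,S-\log V)$. Then $\Pr[G>t]\le e^{-t}$ and $S^2\le S\log V+G\log V+G^2$. It follows that

$$\sigma^2(u)\le h(u)\big(\log V-h(u)\big)+\log V+2.$$

Jensen's inequality and $\max_{0\le t\le1}t^2(1-t)=4/27$ give $K\le\frac4{27}\log^3V+O(\log^2V)$.

Conversely, put mass $1-t$ on one token and spread mass $t$ evenly over the others. This distribution has entropy $(t+o(1))\log V$ and $\sigma^2=(t(1-t)+o(1))\log^2V$. Taking $t=2/3$ for $\lambda>0$, or $t=1/3$ for $\lambda<0$, matches the bound. □

### D.4 PROOF OF THEOREM 5.2 (RÉNYI GUIDANCE)

*Proof.* To a decoder $q$ with $D(q\|p)<\infty$, associate the pair $(Q,U)=(q_t,p_t)$, where $t$ is uniform and $X\sim q$. Then

$$J_T(q)=|\lambda|\,\mathbb E\,h(U)-d,\qquad\xi(q)=\frac1T\,\mathbb E_q\Big[-\log p(X)-\sum_tH(p_t)\Big].$$

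Since $r-\lambda H$ is constant, $J_T(q)+\lambda\xi(q)$ equals a constant minus $D(q\|q^\circ)/T$. Thus, if $D(q\|q^\circ)\le\lambda^2T$, every decoder $q'$ of finite value satisfies

$$J_T(q)+\lambda\xi(q)\ge J_T(q')+\lambda\xi(q')-\lambda^2.\tag{12}$$

First take $q'=p$, for which $\xi=0$ and $J_T\ge0$. For the pair associated with $q$, this gives $d\le|\lambda|\,\mathbb E\,h(U)+|\lambda\xi(q)|+\lambda^2$. By (10) with $\gamma=|\lambda|^{1/2}$,

$$|\lambda\xi(q)|\le|\lambda|^{1/2}d+O(|\lambda|^{3/2}).$$

Hence $d\le|\lambda|(\mathbb E\,h(U)+O(|\lambda|^{1/2}))$, and the second part of Lemma D.1 applies to $q$. It also applies to the optimal decoder $q^*$, because $J_T(q^*)\ge0$.

Now take $q'=q^*$ in (12):

$$J_T^*-J_T(q)\le|\lambda|\big(|\xi(q)|+|\xi(q^*)|\big)+\lambda^2\le\big(\sqrt{8K}+o(1)\big)|\lambda|^{3/2}.$$

By Theorem 5.1, this is $(1+o(1))\Gamma$.

For an HMM, define $Z$ as in Lemma 4.2, using an integer $m=O(\log C)$ with $m\ge2\log C/|\lambda|$. Draw $(x,z)$ with probability proportional to $p(x,z)^{1-\lambda}$, and output $x$. These weights factor over blocks with polynomial-size tables, so forward–backward sampling takes polynomial time. The output law satisfies

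$$q(x)\propto p(x)^{1-\lambda}\sum_zp(z\mid x)^{1-\lambda}.$$

The sum lies between $1$ and $C^{\lambda\lfloor T/m\rfloor}$. Hence $q\le e^{\lambda^2T/2}q^\circ$ pointwise.

To sample with rational arithmetic, round each block factor up by a factor of at most $e^{\lambda^2/2}$. There are at most $T$ blocks, so the resulting law satisfies $q\le e^{\lambda^2T}q^\circ$. Therefore $D(q\|q^\circ)\le\lambda^2T$. □
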